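# Private Prophets at the Optimal Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A stopping rule learned from samples can earn half of the expected maximum of a sequence of independent values. When the samples must be protected by $\varepsilon$-differential privacy, the best known ratios are $1/3$ if a threshold is published and $1/10$ if only the selected index is. We raise both to $1/2-\eta$ and determine the cost. As $\varepsilon,\eta\to0$, the optimal number of samples is $(2+o(1))\ln(k/\eta)/\varepsilon$ for thresholds ranging over $k$ dyadic scales, and $(2+o(1))\ln(1/\eta)/\varepsilon$ for indices. With a single sample the benchmark is the $q$-th largest value. There we raise the ratio from $(1-1/e)/2$ to any constant below $1$, and lower $q$ to the optimal $(1+o(1))\ln k/\varepsilon$.

## 1 Introduction

A gambler inspects independent nonnegative values one at a time and may keep one, with no recall. The prophet inequality says that a gambler who knows the distributions can secure half of the expected maximum $\mathsf{OPT}$, and in general no more. Rubinstein et al. (2020) showed that one sample per distribution is enough for the same ratio: use the largest sample as a threshold.

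That rule publishes one of its training points. The paper *Private Prophets* (Anonymous, 2026), cited below as [PP], asks for a differentially private rule instead. It finds the order of the resources needed for some constant ratio, but its constants are well below the non-private ones. This leaves a question:

> How close to the non-private ratio can a private mechanism come, and how many samples does it take?

### 1.1 Our Contribution

We strengthen all three main theorems of [PP]. For published thresholds, values lie in $[0,B]$, an additive loss $B_0$ is allowed, and $k=\lceil\log_2(B/B_0)\rceil$. Our lower bounds for thresholds assume $B_0\le\eta^3B$, so that the additive loss does not hide the multiplicative one.

With one sample, [PP] obtains ratio $(1-1/e)/2$ against $\mathsf{OPT}_q$, the expected $q$-th largest value. Its proof uses $q\approx16\ln k/\varepsilon$.

**Theorem 1.1** (Informal, see Theorems 2.1 and 2.3). *One sample yields an $\varepsilon$-private threshold with reward $(1-\eta)(\mathsf{OPT}_q-B_0)$ for $q=\Theta(\ln(k/\eta)/\varepsilon)$, and this order is optimal. When $\ln(1/\eta)=o(\ln k)$, the least possible $q$ is $(1+o(1))\ln k/\varepsilon$.*

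With about $10^5\ln k/\varepsilon$ samples, [PP] obtains ratio $1/3$ against $\mathsf{OPT}$.

**Theorem 1.2** (Informal, see Theorems A.1 and A.2). *As $\varepsilon,\eta\to0$, the least number of samples for an $\varepsilon$-private threshold with reward $(1/2-\eta)\mathsf{OPT}-B_0$ is $(2+o(1))\ln(k/\eta)/\varepsilon$.*

When only the selected index is observed, [PP] obtains ratio $1/10$ for continuous distributions from $512/\varepsilon$ samples.

**Theorem 1.3** (Informal, see Theorems 3.1 and 3.3). *As $\varepsilon,\eta\to0$, the least number of samples for an $\varepsilon$-index private mechanism with reward $(1/2-\eta)\mathsf{OPT}$ on arbitrary distributions is $(2+o(1))\ln(1/\eta)/\varepsilon$. No finite number of samples gives ratio exactly $1/2$.*

The gap to $1/2$ is therefore exponentially small in the number of samples. For small $\eta$, all three results are tight up to constant factors for every $\varepsilon\le1$.

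Two constants remain open: the leading constant in Theorems 1.2 and 1.3 when $\varepsilon$ is fixed, and the coefficient of $\ln(1/\eta)/\varepsilon$ in Theorem 1.1, which lies between $2$ and $3$ as $\varepsilon\to0$. The constants in our lower-order terms are large.

### 1.2 Related Work

**Differentially Private Mechanisms.** We build on the exponential mechanism (McSherry & Talwar, 2007) and on AboveThreshold (Dwork & Roth, 2014). Binary trees over the domain are a standard tool for finding interior points privately (Bun et al., 2015; Kaplan et al., 2020), and depth-dependent splitting rules appear in Zhang et al. (2016). Private conformal prediction also controls the probability that a fresh point exceeds a private threshold (Angelopoulos et al., 2022). Index privacy is a form of private prediction (Dwork & Feldman, 2018). Our lower bounds combine packing, as in [PP], with the coupling method of Acharya et al. (2018).

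**Prophet Inequalities.** The ratio $1/2$ goes back to Krengel & Sucheston (1978), and the median threshold to Samuel-Cahn (1984). We compare tail probabilities level by level, following Ezra (2024). Ezra also shows that, with many samples, an algorithm that sees them only as a pooled multiset stays bounded away from $1/2$. The index mechanism of [PP] is of this kind, so retuning it cannot give Theorem 1.3. Azize et al. (2026) study a different model, with known distributions and locally private online values.

### 1.3 Preliminaries

**Prophet Inequalities.** The online sequence $\mathbf x=(x_1,\dots,x_n)$ is drawn from a product distribution $\mathcal D$. The dataset $\mathbf s$ consists of $L$ independent rows drawn from $\mathcal D$. Write
$$M=\max_ix_i,\qquad F(t)=\mathbb P(M\le t),\qquad u(t)=\mathbb P(M<t),\qquad\mathsf{OPT}=\mathbb E[M].$$
The reward $\mathsf{ALG}$ is the selected value, or $0$ if there is none. A mechanism *stops* if it selects a value. A threshold $T$ selects the first $x_i\ge T$.

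For $t\le\tau$ with $F(\tau)>0$ we have $\mathbb P(x_i\notin[t,\tau])\ge\mathbb P(x_i<t)/\mathbb P(x_i\le\tau)$. Multiplying over $i$ gives
$$\mathbb P(\text{some }x_i\in[t,\tau])\le1-u(t)/F(\tau).\tag{1}$$
Let $a(t)$ be the number of rows of $\mathbf s$ whose maximum is below $t$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-2e^{-2\beta^2L}$,
$$\sup_t|a(t)/L-u(t)|\le\beta.\tag{2}$$

**Differential Privacy.** Neighboring datasets differ in one entry. A threshold mechanism is $\varepsilon$-private if passing to a neighbor changes the probability of every event concerning $T$ by a factor at most $e^\varepsilon$. An online mechanism is $\varepsilon$-index private if, for every fixed $\mathbf x$, the same holds for its output in $[n]\cup\{\perp\}$.

**Conventions.** Throughout, $\varepsilon,\xi\in(0,1]$ and $\eta\in(0,1/8]$, and $C_\xi$ depends only on $\xi$. We set
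$$\Gamma=\frac1\varepsilon+\ln\frac1\eta,\quad\rho=\frac\xi{100},\quad\alpha=\frac{\rho^2}{256},\quad\beta=\frac{\rho\alpha^3}{100},\quad\theta=\min\Big\{\frac{\rho\eta}{20},\theta_0\Big\},\quad\Lambda=\ln\frac k\theta,$$
where $\theta_0$ is sufficiently small in terms of $\xi$. In proofs, $O(\cdot)$ may depend on $\xi$, and $o(\cdot)$ refers to $\theta\to0$ with $\xi$ fixed, uniformly in everything else. In each upper bound we prove $(1+\rho)\varepsilon$-privacy and then *rescale*, replacing $\varepsilon$ by $\varepsilon/(1+\rho)$.

### 1.4 Our Techniques

**Threshold Privacy.** The exponential mechanism reserves half its budget for the normalizing constant. We use weights that decay slowly among good candidates and at the full rate among bad ones, so the normalizing constant barely moves. The candidates are dyadic intervals of all sizes, which lets the resolution adapt to the data.

**Index Privacy.** A test that uses a tiny share of the budget skips the initial low values. After it, few running maxima remain. Giving each a small score bonus separates their scores, and a single noisy cutoff then suffices for privacy.

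**Calibration.** To reach ratio $1/2-\eta$ we make the stopping probability $1/2\pm O(\eta)$. Estimating that probability would take $\eta^{-2}$ samples, but it only has to be right on average. We mix a cautious rule with an eager one, using a weight with exponentially small bias. The idea is close to a Bernoulli factory (Nacu & Peres, 2005).

## 2 Threshold Privacy

This section treats $L=1$. Appendix A treats multiple samples. Dataset entries are truncated to $[0,B]$.

### 2.1 Upper Bound

As in [PP, Algorithm 3], we use the scale $\varphi(t)=\ln(1+t/B_0)$. Let $N\in[2k/\theta,4k/\theta)$ be a power of two. Halve $[0,N\theta)$ repeatedly, down to intervals of length $\theta$. The preimages of all these half-open intervals under $\varphi$ are the *blocks*. Widths and midpoints are measured in the scale $\varphi$.

The blocks form a binary tree with $O(\Lambda)$ levels, whose root contains $[0,B]$. There are at most $4k/w$ blocks of width $w$, and at most $8e^\Lambda$ in all.

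**The mechanism.** Put
$$z=\frac{\beta\Lambda}\varepsilon,\qquad\ell=\frac{\ln(1/\theta)}\varepsilon+2z,\qquad h=\Big\lceil\frac\Lambda\varepsilon+2z+2\ell\Big\rceil,\qquad m=\Big\lceil\log_2\frac1\theta\Big\rceil.$$

> **Algorithm 1.**
> 1. Let $S$ be the multiset of the $(m+1)$-th through $(m+h)$-th largest samples.
> 2. For a block $I$, let $a,c,b$ count the points of $S$ below its left endpoint, midpoint and right endpoint. Its *defect* is
> $$d(I)=\max\{0,\ a-\ell,\ h-b-\ell,\ h-2\ell-(b-a),\ \ell-c,\ \ell-(h-c)\}.$$
> The last two terms are omitted for leaves.
> 3. Draw $I$ with probability proportional to the weight
> $$\omega(I)=\exp\big(-\varepsilon\max\{\beta d(I),\,d(I)-z\}\big).\tag{3}$$
> 4. Return the left endpoint of $I$ if it is a leaf, and its midpoint otherwise.

**Theorem 2.1** (Upper bound). *For some $q\le(1+\xi)\ln(k/\eta^3)/\varepsilon+C_\xi\Gamma$ and every $n\ge q$, there is an $\varepsilon$-private single-sample threshold mechanism such that, for all distributions on $[0,B]$,*
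$$\mathbb E[\mathsf{ALG}]\ge(1-\eta)(\mathsf{OPT}_q-B_0).$$

We first analyze the weights (3) in general.

**Lemma 2.2.** *Let $z\ge2$, and let defects on a finite set change by at most $1$ between neighbors. Suppose that on every dataset the least defect is $0$, and the elements with defect above $z/2$ have total weight at most $\beta$. Then sampling by (3) is $(1+4\beta)\varepsilon$-private, its laws on neighbors are within total variation distance $4\beta\varepsilon$, and each $I$ has probability at most $\omega(I)$.*

*Proof.* The total weight $W$ is at least $1$, which gives the last claim. Let $\omega'$ denote the weights on a neighbor. Every weight changes by a factor at most $e^\varepsilon$, and by at most $e^{\beta\varepsilon}$ if $d(I)\le z/2$. Hence
$$\sum_I|\omega(I)-\omega'(I)|\le2\beta\varepsilon W+2\varepsilon\beta\le4\beta\varepsilon W.$$
This gives the total variation bound. It also shows that the total weight grows by a factor at most $e^{4\beta\varepsilon}$, which gives privacy. ∎

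*Proof of Theorem 2.1.* **Privacy.** Changing a sample moves the counts $\#\{v\in S:v<t\}$ by at most $1$, all in the same direction. So defects change by at most $1$.

Take a smallest block with $a\le\ell$ and $h-b\le\ell$. If it has children, neither satisfies both conditions, so $c>\ell$ and $h-c>\ell$. Its defect is therefore $0$.

At most $2h/z=O(1)$ blocks per level contain $z/2$ or more points of $S$. Those among them with defect above $z/2$ have total weight $O(\Lambda)e^{-\beta^2\Lambda/2}=o(1)$. A block with fewer points has defect at least $h-2\ell-z/2$ and weight at most $e^{-\Lambda-\beta\Lambda/2}$, so such blocks also total $o(1)$. Lemma 2.2 applies.

**Location of the threshold.** A block disjoint from $[\min S,\max S]$ has defect at least $h-\ell$, hence weight at most $\theta e^{-\Lambda-3\beta\Lambda}$.

Next consider a non-leaf block that meets this interval but has its midpoint outside it. It contains $\min S$ or $\max S$, so there are at most two per level. Each has defect at least $\ell$ and weight at most $\theta e^{-\beta\Lambda}$.

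These two kinds of block have total weight at most $\theta$. For any other block, $T\le\max S$ and $\varphi(T)\ge\varphi(\min S)-\theta$. Thus on every dataset, with probability at least $1-\theta$,
$$(1-\theta)(\min S-B_0)_+\le T\le\max S.\tag{4}$$

**Symmetrization.** As in Rubinstein et al. (2020) and [PP], draw a pair of values from each distribution, and let a fair coin decide which is the sample. Condition on the pairs, and mark those containing one of the $m$ largest values, with ties broken in a fixed way.

With probability at least $1-2^{-m}\ge1-\theta$, one of these $m$ values is online, and then $M\ge\max S$. This event depends only on the coins of marked pairs.

Let $v$ be the $(m+h)$-th largest sample among the unmarked pairs. It is independent of that event. With $q=h+2m$, the $q$-th largest sample satisfies $s_{(q)}\le v\le\min S$. By (4),
$$\mathbb E[\mathsf{ALG}]\ge(1-\theta)^3\,\mathbb E(v-B_0)_+\ge(1-\eta)(\mathsf{OPT}_q-B_0).$$
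Finally, $q\le\big((1+6\beta)\Lambda+2\ln(1/\theta)\big)/\varepsilon+2m+1$. Rescaling completes the proof. ∎

### 2.2 Lower Bound

We refine the packing of [PP, Theorem A.1] to capture the dependence on $\eta$.

**Theorem 2.3.** *Let $n>q$ and $B_0\le\eta^3B$. If an $\varepsilon$-private single-sample threshold mechanism always has expected reward at least $(1-\eta)\mathsf{OPT}_q-B_0$, then $q\ge(\ln(k/\eta^2)-C)/\varepsilon$ for an absolute constant $C$.*

*Proof.* There are $\Omega(k/\eta)$ values $v=(1-4\eta)^jB/2$, with $j\ge0$, that are at least $B_0/\eta$. For each, consider the deterministic instance consisting of $(1-4\eta)v$, then $q$ copies of $v$, then zeros. The reward must be at least $(1-2\eta)v$. So $T\in((1-4\eta)v,v]$ with probability at least $1/2$. These intervals are disjoint and lie in $[0,B/2]$.

On the instance consisting of $B/2$, then $q$ copies of $B$, then zeros, the guarantee forces $\mathbb P(T\le B/2)\le4\eta$. Its dataset differs from each of the others in at most $q+1$ entries. Hence $\Omega(k/\eta)e^{-\varepsilon(q+1)}\le4\eta$. ∎

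## 3 Index Privacy

In this section the distributions may be unbounded and may have atoms.

### 3.1 Upper Bound

Let $c(t)$ count all entries of $\mathbf s$ above $t$, and recall that $a(t)$ counts the row maxima below $t$. Ties are broken by independent uniform labels attached to all values. Put $K=\lceil8/\beta\rceil$ and $\Delta=\ln(1+1/\beta)/\varepsilon$.

> **Algorithm 2** (with target rank $r$).
> 1. Independently draw $\nu_0\sim\mathrm{Lap}(2/(\beta\varepsilon))$, $\nu_1,\dots,\nu_n\sim\mathrm{Lap}(4/(\beta\varepsilon))$, and
> $$Z=r+\mathrm{Unif}[-\beta L,\beta L]+\mathrm{Lap}(1/\varepsilon).$$
> 2. Reject arrivals until one passes the *gate* $c(x_i)\le KL+\nu_0+\nu_i$. It is the first *candidate*.
> 3. A later arrival is a candidate if it exceeds all earlier candidates.
> 4. The $j$-th candidate, of value $v$, has score $D_j=a(v)+j\Delta$. Select the first candidate with $D_j\ge Z$.

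The gate is Algorithm 2 of [PP] with a different cutoff and budget.

**Theorem 3.1.** *For every $n$, there is an $\varepsilon$-index private mechanism using at most $(2+\xi)\ln(1/\eta)/\varepsilon+C_\xi\Gamma$ rows such that, for every $\mathcal D$ and every $\tau\ge0$,*
$$\mathbb P(\mathsf{ALG}>\tau)\ge(1/2-\eta)\,\mathbb P(M>\tau).$$
*In particular, $\mathbb E[\mathsf{ALG}]\ge(1/2-\eta)\mathsf{OPT}$.*

The mechanism mixes two copies of Algorithm 2 by means of the next lemma, which holds for either notion of privacy.

**Lemma 3.2** (Calibration). *Let $\mathcal A^0,\mathcal A^1$ be $\varepsilon_1$-private mechanisms, with $\varepsilon_1\ge\varepsilon$. Let $\pi^j(\mathbf s,\mathbf x)$ be the probability that $\mathcal A^j$ stops. Suppose that, for every $\mathbf x$, it changes by at most $\kappa$ between neighbors.*

*Using $\mathbf s$ and $O(\Gamma)$ further rows, one can compute a number $p$, and run $\mathcal A^1$ on $\mathbf s$ with probability $p$ and $\mathcal A^0$ otherwise, so that:*

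1. *the resulting mechanism is $(\varepsilon_1+10\kappa/\alpha^3)$-private;*
2. *its stopping probability conditional on $\mathbf s$ is within $\theta$ of $1/2$ whenever*
$$\mathbb E_{\mathbf x}\pi^0(\mathbf s,\mathbf x)\le\tfrac12-\alpha\quad\text{and}\quad\mathbb E_{\mathbf x}\pi^1(\mathbf s,\mathbf x)\ge\tfrac12+\alpha.\tag{5}$$

*Proof overview.* Appendix B proves both statements. After calibration, every arrival is reached with probability at least $1/2-\theta$. Selecting a very low value or refusing a very high one requires noise of size about $L/2$, which has probability about $e^{-\varepsilon L/2}$. At intermediate levels, inequality (1) leaves constant slack.

### 3.2 Lower Bound

**Theorem 3.3.** *For $n\ge3$, every $\varepsilon$-index private $(1/2-\eta)$-competitive mechanism has $\varepsilon L\ge(2-\xi)\ln(1/\eta)-C_\xi$.*

**Lemma 3.4.** *Suppose $\sum_i d_{\rm TV}(\mathcal D_i,\mathcal D_i')\le1/2+2\rho$. If an output event of an $\varepsilon$-private mechanism has probability at least $\rho/2$ when the dataset is drawn from $\mathcal D'$, then it has probability $\Omega(e^{-(1/2+3\rho)\varepsilon L})$ when the dataset is drawn from $\mathcal D$.*

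*Proof.* Couple the datasets optimally, independently across entries. The number of differing entries has mean at most $(1/2+2\rho)L$ and variance at most $L$. By Chebyshev's inequality, it exceeds $(1/2+3\rho)L+\rho^{-2}$ with probability at most $L/(\rho L+\rho^{-2})^2\le\rho/4$. Group privacy on the complementary event gives the lower bound $(\rho/4)e^{-\rho^{-2}}e^{-(1/2+3\rho)\varepsilon L}$. ∎

*Proof of Theorem 3.3.* By enlarging $C_\xi$ we may assume $\eta\le\rho/4$. Let $V=1/\eta$. Let $E$ be the event that the mechanism rejects the first two values of the fixed sequence $(1,V,0,\dots,0)$. Below, all unspecified values are zero.

In $\mathcal D$, let $x_1=1$, and let $x_2=V$ with probability $\eta$. Then $\mathsf{OPT}=2-\eta$ and $\mathbb E[\mathsf{ALG}]=1-\mathbb P_{\mathcal D}(E)$. Hence $\mathbb P_{\mathcal D}(E)\le3\eta$.

In $\mathcal D'$, let $x_1=1$, let $x_2=V$ with probability $1/2+\rho$, and let $x_3=8V/\rho^2$ with probability $\rho$. With $\mu=\mathbb Ex_3=8V/\rho$,
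$$(1/2-\eta)\mu\le\mathbb E[\mathsf{ALG}]\le V+\mu\big(1/2-\rho+\mathbb P_{\mathcal D'}(E)\big).$$
Hence $\mathbb P_{\mathcal D'}(E)\ge\rho/2$. Lemma 3.4 gives $\eta=\Omega(e^{-(1/2+3\rho)\varepsilon L})$, which proves the claim. ∎

## A Threshold Privacy with Multiple Samples

### A.1 Upper Bound

**Theorem A.1.** *For every $n$, there is an $\varepsilon$-private threshold mechanism using at most $(2+\xi)\ln(k/\eta)/\varepsilon+C_\xi\Gamma$ rows such that, for all distributions on $[0,B]$,*
$$\mathbb E[\mathsf{ALG}]\ge(1/2-\eta)\mathsf{OPT}-B_0.$$

We select a block near the median of the row maxima and round to one of its endpoints. The block should either hold fewer than half of the maxima or be narrow compared with their spread.

We use the blocks of Section 2.1. Not counting calibration rows, let
$$L=\Big\lceil\frac{\Lambda}{(1/2-4\rho)\varepsilon}+\frac{\ln(2/\theta)}{\beta^2}\Big\rceil,\qquad h=\frac{\ln k}\varepsilon+\rho L\le\Big(\frac12-3\rho\Big)L-\frac{\ln(1/\theta)}\varepsilon.$$
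A block of width $w$ is *coarse* if $w>\alpha$, and *fine* otherwise. Leaves are fine. Each block has a window and a capacity.

- For a coarse block, the window is the block itself and the capacity is $h$.
- For a fine block, the window extends it by $w/\alpha$ on both sides in the scale $\varphi$. The capacity is $(1-\rho)L-\ln(w/\theta)/\varepsilon$.

Let $\mathrm{ex}(I)$ be the number of row maxima in the window of $I$, minus its capacity.

> **Algorithm 3** (with target rank $r$).
> 1. For $I=[t,t')$ write $a=a(t)$ and $b=a(t')$. Let $d(I)$ be the largest of:
>    - $0$, $a-r$ and $r-b$;
>    - $\mathrm{ex}(I)$, unless $I$ is a leaf;
>    - $-\mathrm{ex}(\text{parent of }I)$, unless $I$ is the root;
>    - $b-r-h$ and $r-a-h$, if $I$ is coarse.
> 2. Draw $I$ by the weights (3), with $z=\beta L$.
> 3. Let $A=(r-a)_+/L+\beta$ and $A'=(b-r)_+/L+\beta$. Return $t'$ with probability $A/(A+A')$, and $t$ otherwise.

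*Proof of Theorem A.1.* Let $\mathcal A^0$ and $\mathcal A^1$ be Algorithm 3 with $r=(1/2+2\alpha)L$ and $r=(1/2-2\alpha)L$. We combine them by Lemma 3.2. Since $\varepsilon L\ge2\Lambda$, we have $\Lambda e^{-c\varepsilon L}=o(1)$ for each constant $c>0$.

**Privacy.** Defects change by at most $1$ between neighbors. To find a block of defect $0$, start at the root. While the current block is not a leaf and $\mathrm{ex}(I)>0$, move to a child with $a\le r\le b$. The final block has defect $0$.

Call a non-root block *sparse* if its parent's window holds fewer than $\beta L$ maxima. A point lies in $O(1)$ windows per level, so only $O(\Lambda)$ blocks are not sparse. We bound three groups of weights.

- Non-sparse blocks with defect above $z/2$ have total weight $O(\Lambda)e^{-\beta^2\varepsilon L/2}=o(1)$.
- There are $O(k)$ sparse blocks with a coarse parent. Each has weight at most $e^{-\varepsilon(h-2\beta L)}\le e^{-\rho\varepsilon L/2}/k$, so they total $o(1)$.
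- At most $8k/w$ sparse blocks have a fine parent of width $w$. Each has weight at most $(w/\theta)e^{-(1-2\rho)\varepsilon L}\le(w/\theta)e^{-2\Lambda-6\rho\varepsilon L}$. Over all levels they total $o(\theta)$.

Thus Lemma 2.2 applies. The probabilities in step 3 change by a factor at most $e^{2/(\beta L)}\le e^{\beta\varepsilon}$. So we may take $\varepsilon_1=(1+5\beta)\varepsilon$ and $\kappa=5\beta\varepsilon$ in Lemma 3.2, and the mixture is $(1+\rho)\varepsilon$-private.

**The selected block.** Call $I$ *typical* if $d(I)\le\beta L$. By the bounds above, this has probability at least $1-\beta$. Call $I$ *anchored* if

(i) $a\le(1-\rho)L$ and $b\ge\rho L$; and

(ii) when $I$ is coarse, also $a\ge\rho L$ and $b\le(1-\rho)L$.

Typical blocks are anchored.

**Claim 1.** *On every dataset, $I$ is anchored with probability at least $1-\theta$.*

*Proof.* Sparse blocks with a fine parent have total weight $o(\theta)$, and there are $O(k+\Lambda)$ other blocks. A block violating (i) has defect at least $(1/2-\rho-2\alpha)L$, hence weight at most $e^{-\Lambda-\rho\varepsilon L}$. So violations of (i) total $o(\theta)$.

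A block satisfying (i) but not (ii) has $a<\rho L\le b$ or $a\le(1-\rho)L<b$. There are at most two per level. Each has defect at least $(1/2-\rho-2\alpha)L-h$, hence weight at most $\theta e^{-\rho\varepsilon L}$. ∎

From now on, fix $\mathbf s$ satisfying (2). This has probability at least $1-\theta$.

Let $Y=A'$ if step 3 returns $t'$, and $Y=-A$ otherwise. Then $\mathbb E[Y\mid I]=0$. For typical $I$, (2) gives
$$|u(T)-r/L-Y|\le3\beta,\qquad\text{and so}\qquad|u(T)-\tfrac12-Y|\le3\alpha.\tag{6}$$
Each rule stops with probability $1-\mathbb Eu(T)$, which is therefore within $4\beta$ of $1-r/L$. Hence (5) holds, and the mixture satisfies $|\mathbb Eu(T)-1/2|\le\theta$.

Given $\mathbf s$, the choice of rule is independent of $\mathbf x$ and of the rules' randomness. So bounds proved for both rules also hold for the mixture.

Define
$$\tau_-=\min\{t:F(t)\ge\rho/4\},\qquad\tau_+=\min\{t:F(t)\ge1-\rho/4\}.$$
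Markov's inequality gives $\tau_+\le4\,\mathsf{OPT}/\rho$. By (2), an anchored block $[t,t')$ has $t\le\tau_+$ and $t'>\tau_-$. If it is coarse, then also $t>\tau_-$ and $t'\le\tau_+$.

Let $f(\tau)$ be the probability that $I$ is fine, is anchored, and contains $\tau$.

**Claim 2.** $\displaystyle\int_0^\infty f(\tau)\,d\tau\le4\alpha(\tau_+-\tau_-)+4\theta(\tau_++B_0)$.

*Proof.* Let $\sigma=\varphi(\tau_+)-\varphi(\tau_-)$. Consider the fine anchored non-leaf blocks of width $w\ge\alpha\sigma$. There are at most $1/\alpha+2$ per level.

The window of each contains $[\tau_-,\tau_+]$, and so holds at least $(1-\rho/2-2\beta)L$ maxima. Thus $\mathrm{ex}(I)\ge(\rho/2-2\beta)L+\ln(w/\theta)/\varepsilon$, and the weight is at most $(\theta/w)e^{-\rho\varepsilon L/4}$. These blocks contribute $o(\theta)$ to the expected width.

Every other fine anchored block has $w\le\theta+\alpha\min\{\sigma,1\}$. Therefore
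$$\mathbb E\big[w\,\mathbf 1\{I\text{ fine and anchored}\}\big]\le2\theta+\alpha\min\{\sigma,1\}.$$
A fine anchored block has ordinary length $(t+B_0)(e^w-1)\le2w(\tau_++B_0)$. The claim follows because
$$\tau_+-\tau_-=(\tau_++B_0)(1-e^{-\sigma})\ge\tfrac12(\tau_++B_0)\min\{\sigma,1\}.\qquad∎$$

**Claim 3.** *For every $\tau\ge0$, with $y=F(\tau)$,*
$$\mathbb P(\mathsf{ALG}>\tau)\ge(\tfrac12-2\theta)(1-y)-f(\tau)+4\alpha\,\mathbf 1\{\tau_-\le\tau<\tau_+\}.$$

*Proof.* For $y>0$, subtracting (1) from the stopping probability gives
$$\mathbb P(\mathsf{ALG}>\tau)\ge1-\mathbb Eu(T)-\frac{\mathbb E(y-u(T))_+}y=\frac{(1-y)\mathbb Eu(T)-\mathbb E(u(T)-y)_+}y.\tag{7}$$

*Low levels: $\tau<\tau_-$.* If $I$ is anchored and $T\le\tau$, then $I$ is fine and contains $\tau$. So $\mathbb P(T\le\tau)\le\theta+f(\tau)$. Subtracting this from the stopping probability gives $\mathbb P(\mathsf{ALG}>\tau)\ge1/2-2\theta-f(\tau)$.

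*High levels: $\tau\ge\tau_+$.* In the same way, $\mathbb P(T>\tau)\le\theta+f(\tau)$. Also $(u(T)-y)_+\le(1-y)\mathbf 1\{T>\tau\}$. So (7) gives $\mathbb P(\mathsf{ALG}>\tau)\ge\frac{1-y}y(1/2-2\theta-f(\tau))_+$, which suffices.

*Middle levels: $\tau_-\le\tau<\tau_+$.* Here $\rho/4\le y\le1-\rho/4$. Writing $v=y-1/2$, we have
$$v_+=\tfrac12y^2-\tfrac12\min\{y,1-y\}^2\le\tfrac12y^2-8\alpha.\tag{8}$$
We show that every typical $I$, other than a fine block containing $\tau$, satisfies
$$\mathbb E[(y-u(T))_+\mid I]\le\tfrac12y^2-5\alpha.\tag{9}$$

If $\tau\notin I$, the two possible values of $u(T)$ are both at least $y$ or both at most $y$. The left side of (9) then equals $(y-\mathbb E[u(T)\mid I])_+\le v_++3\alpha$, and (8) applies.

If $I$ is coarse, then $g:=A+A'\le h/L+3\beta\le1/2-2\rho$. By (6), it suffices to prove $\mathbb E[(v-Y)_+\mid I]\le y^2/2-8\alpha$. For $v\notin[-A,A']$, this expectation is $v_+$, and (8) applies again. Otherwise $|v|\le g$, and the AM–GM inequality gives
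$$\mathbb E[(v-Y)_+\mid I]=\frac{A'(v+A)}g\le\frac{(v+g)^2}{4g}=\frac{y^2}2-\frac{1/2-g}4\Big(1-\frac{2v^2}g\Big)\le\frac{y^2}2-2\rho^2.$$
This proves (9).

The remaining blocks have probability at most $\beta+f(\tau)$, and always $(y-u(T))_+\le y$. So (7) gives
$$\mathbb P(\mathsf{ALG}>\tau)\ge\tfrac12(1-y)+5\alpha-\theta-\beta-f(\tau).$$
Since $\theta+\beta\le\alpha$, the claim follows. ∎

Integrate Claim 3 over $\tau$ and apply Claim 2. The terms in $\tau_+-\tau_-$ cancel, leaving
$$\mathbb E[\mathsf{ALG}\mid\mathbf s]\ge\big(\tfrac12-2\theta-16\theta/\rho\big)\mathsf{OPT}-4\theta B_0.$$
Datasets violating (2) cost at most a further $\theta\,\mathsf{OPT}$. Since $\theta\le\rho\eta/20$, the reward bound follows. Adding the calibration rows and rescaling gives the stated number of rows. ∎

### A.2 Lower Bound

**Theorem A.2.** *Let $n\ge2$, $\eta\le\rho^2/8$ and $B_0\le\eta^3B$. Every $\varepsilon$-private threshold mechanism with the guarantee of Theorem A.1 has $\varepsilon L\ge(2-\xi)\ln(k/\eta)-C_\xi$.*

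*Proof.* Let $v=B_0/\eta$ and $V=v/\eta$. Unspecified values are again zero. In $\mathcal D$, let $x_1=v$, and let $x_2=V$ with probability $\eta$. Then $\mathsf{OPT}=(2-\eta)v$ and $\mathbb E[\mathsf{ALG}]=v\,\mathbb P(T\le V)$. Hence $\mathbb P_{\mathcal D}(T>V)\le4\eta$.

Let $v_j=(8/\rho^2)^jV$. Since $B/V\ge(B/B_0)^{1/3}\ge8/\rho^2$, there are $\Omega(k)$ indices $j\ge0$ with $v_{j+1}\le B$. For each, define $\mathcal D^j$ as follows. The value $x_1$ equals $v_j$ with probability $1/2+\rho$, and $v$ otherwise. The value $x_2$ equals $v_{j+1}$ with probability $\rho$. With $\mu=\mathbb Ex_2=8v_j/\rho$,
$$(1/2-\eta)\mu-B_0\le\mathbb E[\mathsf{ALG}]\le v_j+\mu\big(1/2-\rho+\mathbb P_{\mathcal D^j}(v_j<T\le v_{j+1})\big).$$
So the last probability is at least $\rho/2$.

The intervals $(v_j,v_{j+1}]$ are disjoint and lie above $V$. Applying Lemma 3.4 to each and summing gives $\Omega(k)e^{-(1/2+3\rho)\varepsilon L}\le4\eta$. ∎

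## B Index Privacy

### B.1 Calibration

*Proof of Lemma 3.2.* Fix $\mathbf s$, and write $\mu=1/2-\mathbb E_{\mathbf x}\pi^0$ and $g=\mathbb E_{\mathbf x}(\pi^1-\pi^0)$. The ideal weight is $\mu/g$. We estimate $1/g$ through its geometric series.

**The weight.** Let $J=\lceil\ln(1/\theta)/(2\alpha)\rceil$. Choose an integer $R=O(\Gamma)$ with
$$R\ge\max\{J,\ 8/(\alpha^3\varepsilon)\},\qquad2^{J+2}e^{-R\alpha^2/32}\le\theta/2.$$
Take $2R$ further rows and treat each as an online sequence. Let $X$ be the average of $1/2-\pi^0$ over the first $R$. Let $w_1,\dots,w_R\in[0,2]$ be the values of $1-\pi^1+\pi^0$ on the others, with average $\bar w$.

Let $U_j(w)$ be the average of all products of $j$ distinct coordinates of $w$, with $U_0=1$. Put $G=\sum_{j<J}U_j$.

Maclaurin's inequality states that $U_j(w)\le\bar w^j$ for nonnegative $w$. On the convex set $\mathcal K=\{w\in[0,2]^R:\bar w\le1-\alpha\}$ it gives
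$$1\le G\le1/(1-\bar w)\le1/\alpha.$$
Moreover, $\partial U_j/\partial w_i=(j/R)U_{j-1}(w_{-i})$, where $w_{-i}$ omits coordinate $i$. On $\mathcal K$, the average of $w_{-i}$ is at most $1-\alpha/2$. Hence
$$0\le\frac{\partial G}{\partial w_i}\le\frac1R\sum_{j\ge1}j(1-\alpha/2)^{j-1}=\frac4{\alpha^2R}.$$
A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane's theorem). So $G|_{\mathcal K}$ has an extension $\tilde G:[0,2]^R\to[1,1/\alpha]$ that is $4/(\alpha^2R)$-Lipschitz in the $\ell_1$ norm. Let $p$ be $X\tilde G(w)$, truncated to $[\alpha/2,1-\alpha/2]$.

**Privacy.** Recall that $|X|\le1/2$. Changing one of the further rows moves $p$ by at most $4/(\alpha^2R)$. Then $p$ and $1-p$ change by a factor at most $e^{8/(\alpha^3R)}\le e^\varepsilon$.

Changing an entry of $\mathbf s$ moves $X$ by at most $\kappa$, and each $w_i$ by at most $2\kappa$. So $p$ moves by at most $5\kappa/\alpha^2$. The mixture weights then change by a factor at most $e^{10\kappa/\alpha^3}$, and each component by a factor at most $e^{\varepsilon_1}$.

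**Bias.** Assume (5), so that $\alpha\le\mu\le1/2$ and $\mu+\alpha\le g\le1$. By independence,
$$\mathbb E[XG]=\mu\sum_{j<J}(1-g)^j=\frac\mu g\big(1-(1-g)^J\big).$$
By Hoeffding's inequality, both $|X-\mu|\le\alpha/4$ and $|1-\bar w-g|\le\alpha/4$ hold, except with probability $4e^{-R\alpha^2/32}$.

When they hold, $X\ge\alpha/2$ and $1-\bar w\ge X+\alpha/2$. Then $w\in\mathcal K$ and $\alpha/2\le XG\le X/(X+\alpha/2)\le1-\alpha/2$, so $p=XG$. In all cases $|p-XG|\le2^J$. Hence $|\mathbb Ep-\mathbb E[XG]|\le\theta/2$.

The stopping probability is $1/2-\mu+g\,\mathbb Ep$. It differs from $1/2$ by at most $\mu(1-g)^J+\theta/2\le\theta$. ∎

### B.2 Upper Bound

*Proof of Theorem 3.1.* Not counting calibration rows, let
$$L=\Big\lceil\frac{\ln(1/\theta)}{(1/2-\rho)\varepsilon}+\frac{\ln(2/\theta)}{\beta^2}\Big\rceil.$$
Let $\mathcal A^0$ and $\mathcal A^1$ be Algorithm 2 with $r=(1/2+2\alpha)L$ and $r=(1/2-2\alpha)L$. We combine them by Lemma 3.2.

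**Privacy.** Fix $\mathbf x$ and all labels. The gate is AboveThreshold applied to counts of sensitivity $1$. So the index at which it opens, or the fact that it never does, is $\beta\varepsilon$-private ([PP, Claim 1]; the cutoff plays no role in that proof). Given this index, the list of candidates does not depend on $\mathbf s$.

The $j$-th candidate is selected exactly when $Z\in(D_{j-1},D_j]$, where $D_0=-\infty$. Nothing is selected when $Z$ exceeds the last score. All these intervals have length at least $\Delta$.

On a neighbor, the scores move by at most $1$, all in the same direction. So each new interval lies inside the old one extended by one unit at a single end.

The logarithm of the density $\psi$ of $Z$ is $\varepsilon$-Lipschitz. An interval of length at least $\Delta$ with endpoint $t$ therefore has probability at least
$$\psi(t)\int_0^\Delta e^{-\varepsilon v}\,dv=\frac{\psi(t)}{(1+\beta)\varepsilon}.$$
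As the endpoint moves outward, the logarithm of this probability grows at rate at most $(1+\beta)\varepsilon$. So each rule is $(1+2\beta)\varepsilon$-private.

Also $\psi\le1/(2\beta L)\le\beta\varepsilon$, and the law of the gate moves by at most $\beta\varepsilon$ in total variation. We may thus take $\kappa=2\beta\varepsilon$, and the mixture is $(1+\rho)\varepsilon$-private.

**Removing atoms.** Let $H$ be the average of the marginal distribution functions. Map a value $v$ with label $U$ to $H(v-)+U(H(v)-H(v-))$. The images have continuous distributions. Almost surely, the map preserves the labeled order and turns $\{v>\tau\}$ into $\{\text{image}>H(\tau)\}$. The mechanism only makes comparisons, so we may assume that all distributions are continuous.

**The gate.** Let $\lambda(t)=\sum_i\mathbb P(x_i>t)$, so that $F(t)\le e^{-\lambda(t)}$. For a uniformly random index $i$, the variable $\lambda(x_i)$ is uniform on $[0,n]$ ([PP, Claim 2]). So the expected number of arrivals with $\lambda(x_i)$ in a given interval is at most the length of that interval.

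By (2) and Chernoff bounds, with probability at least $1-3\theta$ the dataset satisfies (2) and both of the following:

- $c(t)\le2L$ whenever $F(t)\ge1/3$;
- $c(t)\ge jL/2$ whenever $\lambda(t)>j$, for each integer $j\ge1$.

For the first, the count at the least such $t$ has mean at most $L\ln3$. For the second, the count at a point with $\lambda=j$ falls below $jL/2$ with probability at most $e^{-jL/8}$. Fix such a dataset.

Each tail of $\nu_0+\nu_i$ beyond $t\ge0$ has probability at most $e^{-\beta\varepsilon t/8}$. A value $v$ with $F(v)\ge1/3$ therefore fails the gate inequality with probability at most $e^{-\beta\varepsilon(K-2)L/8}\le\theta$. The probability that the gate opens at a value with $\lambda>4K$ is at most $\sum_{j\ge4K}e^{-\beta\varepsilon jL/32}\le\theta$.

Outside the latter event, the number of candidates is at most $Q=\#\{i:\lambda(x_i)\le4K\}$. This is a sum of independent indicators with mean at most $4K$. Hence $\mathbb Ee^{\varepsilon\Delta Q}\le e^{4K/\beta}=O(1)$.

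**Two tail bounds.** Outside the same event, selecting a value $v$ with $F(v)\le y$ requires $Z\le(y+\beta)L+Q\Delta$. The Laplace tail bound gives
$$\mathbb P\big(\text{select some }v\text{ with }F(v)\le y\big)\le\theta+O(1)\,e^{-\varepsilon(r-(y+2\beta)L)}.\tag{10}$$
Now fix a sequence with $F(x_i)\ge y\ge1/3$. If the gate has opened by time $i$, some candidate up to that time has value at least $x_i$, and hence score at least $(y-\beta)L$. So
$$\mathbb P(\text{no selection at or before time }i)\le\theta+e^{-\varepsilon((y-2\beta)L-r)}.\tag{11}$$

The variable $F(M)$ is uniform on $[0,1]$. Apply (10) with $y=r/L-3\beta$, and (11) with $y=r/L+3\beta$. They show that each rule stops with probability within $4\beta$ of $1-r/L$.

Thus (5) holds, and the mixture stops with probability within $\theta$ of $1/2$. Given $\mathbf s$, the choice of rule is independent of $\mathbf x$ and the noises, so bounds valid for both rules hold for the mixture.

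**Reward.** Fix $\tau$ and let $y=F(\tau)$.

*Case $y\le\rho/2$.* Here $r-(y+2\beta)L\ge(1/2-\rho)L+\rho L/4$, so (10) is at most $2\theta$. Hence $\mathbb P(\mathsf{ALG}>\tau)\ge1/2-3\theta$.

*Case $\rho/2<y\le1-\rho/2$.* Let $y_0=1/2-3\alpha$. By (10) at $y_0$ and by (1), a value at most $\tau$ is selected with probability at most $o(1)+(1-y_0/y)_+$. This is at most $y/2$, because $y/2>\rho/4$ and
$$\frac y2-\Big(1-\frac{y_0}y\Big)=\frac{(1-y)^2/2-3\alpha}y\ge\frac{\rho^2}{16}.$$
Hence $\mathbb P(\mathsf{ALG}>\tau)\ge(1-y)/2-\theta$. Since $1-y\ge\rho/2$, this is at least $(1/2-2\theta/\rho)(1-y)$.

*Case $y>1-\rho/2$.* Now (11) is at most $2\theta$. Arrival $i$ is reached whenever the mechanism never stops, so it is reached with probability at least $1/2-\theta$. Reaching it is independent of $x_i$. Given $x_i>\tau$, it is therefore selected with probability at least $1/2-3\theta$. Summing over $i$,
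$$\mathbb P(\mathsf{ALG}>\tau)\ge(1/2-3\theta)\lambda(\tau)\ge(1/2-3\theta)(1-y).$$

In every case the conditional ratio is at least $1/2-2\theta/\rho$. Averaging over datasets gives the ratio $(1-3\theta)(1/2-2\theta/\rho)\ge1/2-\eta$. Adding the calibration rows and rescaling gives the stated number of rows. ∎
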